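\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UI}{\operatorname{UI}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calU}{\mathcal{U}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Unlocking Unique Information\\with an Independent System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Markov-based unique information of a system $(M,X,Y)$ is the largest $I(T;X)$ over variables $T$ that are generated from $M$ and independent of $Y$. We ask how much more can be extracted when the system is processed together with an unrelated one. For every finite system and every $r\ge0$, we give a single-letter formula for the best joint value over all independent partners whose own unique information is at most $r$. The most that a system can contribute turns out to be a wiretap secrecy rate, against the strongest eavesdropper whose likelihoods are linear combinations of those of $Y$. This quantity is additive, vanishes exactly when the original measure does, and meets the non-negativity requirements of partial information decomposition. We deduce which systems obey the conjectured Independent Sums Property with every partner. When $M$ has more values than $Y$, almost none do: a partner holding $r$ nats can unlock order $\sqrt r$ nats.
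\end{abstract}

\section{Introduction}

Suppose that a decision $M$ has to be post-processed into an output $T$ that is independent of a protected attribute $Y$ and keeps as much information as possible about some features $X$. Gurushankar, Venkatesh and Grover~\cite{GVG} take the best achievable $I(T;X)$ as a definition of unique information, $\UI$. It fits into the partial information decomposition (PID) of Williams and Beer~\cite{WB} through
\begin{equation}\label{eq:pid}
I(M;X)=\UI+R_X,\qquad I(M;X|Y)=\UI+S_X,
\end{equation}
where the redundancy $R_X$ and the synergy $S_X$ are non-negative.

Now suppose that the same engineer also handles a second, independent system, with its own decision, features and protected attribute. A single output may be computed from both decisions, provided that it is independent of the pair of attributes. It is conjectured in~\cite{GVG} that this brings no benefit (the Independent Sums Property). We ask a quantitative question: \emph{given a system, how much can an independent partner help it, and how much unique information must the partner hold in order to do so?} The partner may have arbitrarily large alphabets, so it is not evident that the answer is even computable.

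Our contributions are as follows.
\begin{enumerate}
\item We determine the exact trade-off between the unique information of the partner and that of the pair, for every finite system (Theorem~\ref{thm:curve}).
\item We show that the largest contribution of a system to an independent sum, $\UI^*$, is a wiretap secrecy rate (Theorem~\ref{thm:star}). It is itself a measure of unique information, and it does have the Independent Sums Property.
\item We characterize the systems for which $\UI$ adds with every partner. They have full measure if $M$ has at most as many values as $Y$, and measure zero otherwise (Theorem~\ref{thm:generic}).
\end{enumerate}

The optimization defining $\UI$ also appears in the perfect privacy literature, where it is reduced to a linear program~\cite{RG,RRG}. For independent components, it is known to be additive when $X=M$ and $Y$ is a function of $M$~\cite{LW,ZOS}. For $M=(X,Y)$, bounds with an additive slack are given in~\cite{ZOS}. That the conjecture can fail already follows from the strong functional representation lemma of Li and El Gamal~\cite{LE}, as we recall in Section~\ref{sec:examples}. To our knowledge, no earlier work determines the possible gain for a general system, or which systems admit one.

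Our question is modeled on two others. Rosenfeld~\cite{Ros} and Hales~\cite{Hal} showed that $\max_H\alpha(G\boxtimes H)/\alpha(H)$ is the fractional packing number of the graph $G$; see also~\cite{ADRSW}. Their extremal partner is built from the complement of $G$, and ours is built from an orthogonal complement. In quantum information, the best contribution of a channel in any context is its potential capacity~\cite{SSW,WY}. For the classical, quantum and private capacities, \cite{WY} bounds this quantity from above. Here the corresponding quantity can be found exactly.

We treat finite alphabets only, and the partners that we construct are large. Also, like $\UI$, the measure $\UI^*$ does not give a symmetric redundancy in general.

Section~\ref{sec:defs} contains the definitions and Section~\ref{sec:results} the two formulas. Section~\ref{sec:props} gives their consequences and two examples. Two lemmas are proved in the Appendix.

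\section{Notation and Definitions}\label{sec:defs}

\subsection{Notation}

All alphabets are finite, and logarithms are natural unless bits are specified. A \emph{system} $P$ is the law $p(m,x,y)$ of a triple $(M,X,Y)$, each variable having full support. For another system $Q$, with variables $(M',X',Y')$, the independent sum $P\otimes Q$ is the law of $(MM',XX',YY')$ under the product measure. Let
\begin{align*}
V&=\spn\{p(y|\cdot):y\in\mathcal Y\}\subseteq\R^{\calM},\\
F&=\{f\in V: f\ge0,\ \E f(M)=1\}.
\end{align*}
The polytope $F$ contains the constant function $\one$ and spans $V$. We denote its vertices by $f_1,\dots,f_k$.

The letter $U$ always denotes the output of a channel $w(u|m)$ applied to $M$. We write $w^x$ for its law given $X=x$, and put
\[
w_h(u)=\sum_m p(m)h(m)w(u|m),\qquad h\in V.
\]
Thus $w_\one$ is the law of $U$. We call $U$ \emph{fair} if $U\indep Y$, or equivalently if $w_f=w_\one$ for all $f\in F$. Outputs of different auxiliary channels are conditionally independent given $M$.

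\subsection{Definitions of Assisted Unique Information}

\begin{definition}[Unique information~\cite{GVG}]
$\UI(P)$ is the maximum of $I(T;X)$ over fair $T$.
\end{definition}

\begin{definition}[Assisted and potential unique information]
For $r\ge0$, let
\begin{align*}
\Gamma_P(r)&=\sup\{\UI(P\otimes Q):\UI(Q)\le r\},\\
\UI^*(P)&=\sup_Q\,[\UI(P\otimes Q)-\UI(Q)]\\
&=\sup_{r\ge0}\,[\Gamma_P(r)-r].
\end{align*}
\end{definition}

Processing the two systems separately gives $\UI(P\otimes Q)\ge\UI(P)+\UI(Q)$. We call $P$ \emph{additive} if equality holds for every $Q$, that is, if $\UI^*(P)=\UI(P)$.

\begin{definition}[Proxy]
A \emph{proxy} for $Y$ is the output $Z$ of a channel applied to $M$ with $p(z|\cdot)\in V$ for all $z$. Let $A(U)=\sup_Z I(U;Z)$, the supremum being over proxies.
\end{definition}

\begin{remark}\label{rem:proxy}
The proxies are exactly the channel outputs that are independent of every fair variable. One direction is linearity. For the other, suppose $p(z|\cdot)\notin V$. Choose $e$ with $|e|\le1$ that is orthogonal in $L^2(p)$ to $V$ but not to $p(z|\cdot)$. The bit with likelihoods $(1\pm e)/2$ is fair and is not independent of $Z$. Since negative coefficients are allowed in $V$, a proxy can be much more informative than $Y$.
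\end{remark}

\begin{definition}[Test pair]
A \emph{test pair} $(w,\nu)$ is a channel $w$ together with a strictly positive distribution $\nu$ on its output alphabet. Its \emph{value} and \emph{cost} are
\[
J=\sum_x p(x)D(w^x\|\nu),\qquad C=\max_{f\in F}D(w_f\|\nu).
\]
\end{definition}

By convexity, the maximum is attained at some $f_i$. For a proxy $Z$, each $p(z|\cdot)/p(z)$ lies in $F$. Averaging over $x$ and over $z$ therefore gives
\begin{align}
J&=I(U;X)+D(w_\one\|\nu),\label{eq:J}\\
C&\ge I(U;Z)+D(w_\one\|\nu).\label{eq:C}
\end{align}
We use two operations on test pairs. \emph{Mixing} takes the same convex combination of channels and of reference distributions, placed on disjoint alphabets. It averages $J$ and each $D(w_f\|\nu)$. \emph{Shifting} by $t>0$ multiplies $\nu$ by $e^{-t}$ and puts the missing mass on a new letter that $w$ never outputs. It adds $t$ to both $J$ and $C$.

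\begin{remark}
We work with the TMXY definition of~\cite{GVG}. The MYXT definition is obtained by interchanging $M$ and $X$, which commutes with $\otimes$. Our theorems therefore hold for it after the same interchange.
\end{remark}

\section{Results}\label{sec:results}

\begin{theorem}\label{thm:curve}
For every system $P$ and every $r\ge0$,
\[
\Gamma_P(r)=\sup\{J(w,\nu): C(w,\nu)\le r\}.
\]
On the left, partners with $X'=M'$ suffice. On the right, alphabets of size $|\calM|+k+1$ suffice.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $T$ be fair for $P\otimes Q$. Take $U=(T,X')$, regarded as the output of a channel $w$ from $M$, and take $\nu=p_T\times p_{X'}$. Since $X\indep X'$,
\[
J(w,\nu)=\E\log\frac{p(T,X'|X)}{p(T)p(X')}=I(T;X,X').
\]
Fix $f=\sum_y c_y\,p(y|\cdot)\in F$ and reweight the joint law of all the variables by $f(M)$. Under the new law, $(M',X',Y')$ still has law $Q$, and $T-M'-(X',Y')$ is a Markov chain. The new law of $(T,Y')$ is
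\[
\sum_y c_y\,p(y,t,y')=p(t)p(y')\sum_y c_y\,p(y)=p(t)p(y').
\]
So $T$ is now fair for $Q$, and the law $w_f$ of $(T,X')$ has marginals $p_T$ and $p_{X'}$. Hence $D(w_f\|\nu)$ is the mutual information of $T$ and $X'$ under the new law, and is at most $\UI(Q)$. This gives $C(w,\nu)\le\UI(Q)$.

\emph{Lower bound.} A test pair of cost zero has a fair output and value $I(U;X)\le\UI(P)$. The trivial partner therefore settles $r=0$.

Let $r>0$, and take a test pair of cost at most $r$. Mixing in a little of the one-letter pair makes its cost smaller than $r$. By Lemma~\ref{lem:guard}, at an arbitrarily small loss of value, we may then assume that $\nu$ is rational and that the space
\[
\Phi=\spn\bigl(\{\one\}\cup\{w_h/\nu:h\in V\}\bigr)\subseteq\R^{\calU}
\]
satisfies $\rho<r$, where
\begin{equation}\label{eq:rho}
\rho=\max\{\E_\nu[\varphi\log\varphi]:\varphi\in\Phi,\ \varphi\ge0,\ \E_\nu\varphi=1\}.
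\end{equation}

\emph{The partner.} Take a large integer $b$ with $b\nu$ integral. Let $\Lambda=(\Lambda_1,\dots,\Lambda_b)$ be uniform over the sequences in which each letter $u$ occurs exactly $b\nu(u)$ times. Set $M'=X'=\Lambda$. Among the functions of $\Lambda$, with the $L^2$ inner product, consider the subspace
\begin{equation}\label{eq:L}
L=\Bigl\{\lambda\mapsto\sum_{a=1}^b\varphi_a(\lambda_a):\varphi_1,\dots,\varphi_b\in\Phi\Bigr\}.
\end{equation}
Let $e_1,\dots,e_n$ span $L^\perp$, with $n\ge1$ and $|e_j|\le1$, and define $Y'$ by
\[
\Pr\bigl(Y'=(j,\pm)\,\big|\,\Lambda=\lambda\bigr)=\frac{1\pm e_j(\lambda)}{2n}.
\]
Since $L$ contains the constants, $Y'$ is uniform.

If $T'$ is fair for this system $Q$, each density $G_t(\lambda)=p(t|\lambda)/p(t)$ is orthogonal to every $e_j$, and so lies in $L$. Lemma~\ref{lem:type} gives
\[
I(T';\Lambda)=\sum_t p(t)\,\E[G_t\log G_t]\le\rho+o(1)
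\]
as $b\to\infty$, uniformly in $T'$. Thus $\UI(Q)\le r$ for large $b$.

\emph{The joint extractor.} We apply the likelihood encoder~\cite{SCP} with $\Lambda$ as its codebook:
\[
\Pr(T=a\,|\,M=m,\Lambda=\lambda)=\frac{w(\lambda_a|m)}{b\,\nu(\lambda_a)},\quad 1\le a\le b.
\]
These probabilities sum to one because $\lambda$ has type $\nu$. Put $\varphi_y=w_{p(y|\cdot)}/\nu\in\Phi$. The function $\varphi_y(\Lambda_a)$ lies in $L$ and has mean $p(y)$, so
\begin{align*}
&\Pr\bigl(T=a,\ Y=y,\ Y'=(j,\pm)\bigr)\\
&\qquad=\E\Bigl[\frac{\varphi_y(\Lambda_a)}{b}\cdot\frac{1\pm e_j(\Lambda)}{2n}\Bigr]=\frac{p(y)}{2nb}.
\end{align*}
Hence $T$ is uniform and exactly independent of $(Y,Y')$. Given $X=x$ and $\Lambda=\lambda$, the index $a$ has probability $w^x(\lambda_a)/(b\nu(\lambda_a))$, and the letter $\lambda_T$ has law $w^x$. Therefore
\[
\UI(P\otimes Q)\ge I(T;X,\Lambda)=\E\log\frac{w^X(\Lambda_T)}{\nu(\Lambda_T)}=J(w,\nu).
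\]

\emph{Alphabet size.} Multiply both $w(u|\cdot)$ and $\nu(u)$ by a weight $s_u\ge0$. The value, the $k$ divergences $D(w_{f_i}\|\nu)$ and the $|\calM|+1$ normalizations are linear in $s$. Maximize the value while holding the others fixed. This is a bounded linear program, and a basic optimal solution has at most $|\calM|+k+1$ nonzero weights.
\end{proof}

By mixing and shifting, $\Gamma_P(r)-r$ is concave and non-decreasing. It starts at $\UI(P)$, so a partner with no unique information never helps. The next theorem identifies its limit.

\begin{theorem}\label{thm:star}
For every system $P$,
\begin{align}
\UI^*(P)&=\sup_U\,[I(U;X)-A(U)]\label{eq:maxmin}\\
&=\min_{Z\text{ proxy}}\ \sup_U\,[I(U;X)-I(U;Z)].\label{eq:minmax}
\end{align}
\end{theorem}

The inner supremum in~\eqref{eq:minmax} is the Csisz\'ar--K\"orner secrecy rate~\cite{CK} at input law $p_M$, with receiver $X$ and eavesdropper $Z$. The quantity $A(U)$ is an analogue of accessible information, and an expression of the form~\eqref{eq:maxmin} appears in bounds on quantum locking capacity~\cite{Guha}.

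\begin{proof}
Put $d_i(U)=D(w_{f_i}\|w_\one)$ and
\[
\Theta=\Bigl\{\theta\in\R^k:\theta\ge0,\ \sum_i\theta_if_i=\one\Bigr\}.
\]
Each $\theta\in\Theta$ defines a proxy $Z_\theta$ with $p(i|m)=\theta_if_i(m)$ and $I(U;Z_\theta)=\sum_i\theta_id_i(U)$. Given any proxy $Z$, write each $p(z|\cdot)/p(z)$ as a convex combination of the $f_i$. Convexity of divergence then yields a $\theta$ with $I(U;Z)\le I(U;Z_\theta)$ for all $U$. So only the proxies $Z_\theta$ matter, and
\begin{equation}\label{eq:LP}
A(U)=\max_{\theta\in\Theta}\sum_i\theta_id_i(U).
\end{equation}
The vectors $(I(U;X),d_1(U),\dots,d_k(U))$ form a set that is convex by mixing and bounded by data processing. The minimax theorem for bilinear functions, applied to its closure and to $\Theta$, shows that \eqref{eq:maxmin} and~\eqref{eq:minmax} have equal right-hand sides.

By \eqref{eq:J} and \eqref{eq:C}, every test pair has $J-C\le I(U;X)-A(U)$. With Theorem~\ref{thm:curve}, this proves ``$\le$'' in~\eqref{eq:maxmin}.

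For ``$\ge$'', fix $U$ with $w_\one>0$. Mixing in the identity channel with weight $\delta$ changes $I(U;X)-A(U)$ by $O(\delta)$. We may therefore assume that $h\mapsto w_h$ is injective. Duality for the linear program~\eqref{eq:LP} gives a linear functional $\ell$ on $V$ with
\[
\ell(f_i)\ge d_i(U)\ \text{ for all } i,\qquad \ell(\one)=A(U).
\]
By injectivity, $\ell(h)=\sum_u w_h(u)\gamma(u)$ for some $\gamma\in\R^\calU$. For large $t$, the measure $\nu(u)=w_\one(u)e^{\gamma(u)-t}$ has mass less than one. Put the rest on an unused letter. Then
\begin{align*}
D(w_{f_i}\|\nu)&=d_i(U)-\ell(f_i)+t\le t,\\
J(w,\nu)&=I(U;X)-\ell(\one)+t.
\end{align*}
Theorem~\ref{thm:curve} now gives $\Gamma_P(t)-t\ge I(U;X)-A(U)$.
\end{proof}

\section{Properties}\label{sec:props}

\subsection{Non-Negativity and Independent Sums}

We first check that $\UI^*$ can take the place of $\UI$ in~\eqref{eq:pid}.

\begin{proposition}\label{prop:pid}
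We have
\[
\UI\le\UI^*\le\min\{I(M;X),\,I(M;X|Y)\},
\]
and $\UI^*=0$ if and only if $\UI=0$. If $X$ and $Y$ are functions of $M$, then $\UI^*=H(X|Y)$, so the redundancy has the symmetric value $I(X;Y)$.
\end{proposition}

\begin{proof}
The trivial partner gives the lower bound. For the upper bounds, use the channel of $Y$ as the proxy in~\eqref{eq:minmax}. The difference $I(U;X)-I(U;Y)$ is at most $I(M;X)$, and also at most $I(U;X|Y)\le I(M;X|Y)$.

If $\UI=0$, the channel of $X$ is a proxy by Remark~\ref{rem:proxy}, and \eqref{eq:minmax} vanishes.

If $Y$ is a function of $M$, every proxy depends on $M$ only through $Y$, so $A(U)=I(U;Y)$. If $X$ is a function of $M$ as well, $U=X$ attains the upper bound $I(M;X|Y)=H(X|Y)$.
\end{proof}

\begin{proposition}\label{prop:sum}
For all systems $P$ and $P'$,
\[
\UI^*(P\otimes P')=\UI^*(P)+\UI^*(P').
\]
\end{proposition}

\begin{proof}
The inequality ``$\le$'' holds for any potential quantity~\cite[Lemma~5]{WY}: adjoin $P'$ and then $P$ to a partner $Q$, and add the two increments.

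For ``$\ge$'', let $U$ and $U'$ be generated separately from $M$ and $M'$. The likelihoods of a proxy $Z$ for $P\otimes P'$ lie in $V\otimes V'$. Hence $\sum_{m'}p(m')p(z|\cdot,m')\in V$, and $\sum_m p(m|u)p(z|m,\cdot)\in V'$ for each $u$. Conditioning on $U$ does not change the law of $(M',U')$, so
\[
I(U,U';Z)=I(U;Z)+I(U';Z|U)\le A(U)+A(U').
\]
Since $I(U,U';X,X')=I(U;X)+I(U';X')$, the claim follows from~\eqref{eq:maxmin}.
\end{proof}

\subsection{Characterization of Additive Systems}

\begin{proposition}\label{prop:crit}
\leavevmode
\begin{enumerate}
\item[(a)] $P$ is additive if and only if, for some proxy $Z$, the supremum of $I(U;X)-I(U;Z)$ is attained by a fair $U$. Otherwise, additivity fails for partners with arbitrarily small unique information.
\item[(b)] If $X=M$, then $\UI^*(P)=\min_Z H(M|Z)$. Such a system is additive if and only if $M$ is a function of $(T,Z)$ for some fair $T$ and some proxy $Z$.
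\item[(c)] If $X=M$ and $Y$ is binary, put $\pi(m)=\Pr(Y=1|M=m)$. Then $P$ is additive if and only if $\pi$ takes no values other than $\min\pi$, $\max\pi$ and $\E\pi(M)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Over fair $U$, the maximum of $I(U;X)-I(U;Z)$ is $\UI(P)$ for every proxy $Z$. So the first claim follows from~\eqref{eq:minmax}. If $P$ is not additive, the concave non-decreasing function $\Gamma_P(r)-r$ is not constant. It then exceeds $\UI(P)$ at every $r>0$.

(b) We have $I(U;M)-I(U;Z)=I(U;M|Z)=H(M|Z)-H(M|U,Z)$. Now apply \eqref{eq:minmax} and (a).

(c) If $\pi$ is constant, then $T=M$ is fair and (b) applies. So assume that it is not.

Suppose that $T$ and $Z$ are as in (b) and that $\min\pi<\pi(m)<\max\pi$. Every $f\in F$ is an affine function of $\pi$, and is therefore positive at $m$. So every value of $Z$ is possible given $m$, and any $t$ with $p(t|m)>0$ must identify $m$ by itself. Fairness then forces $\pi(m)=\E\pi$.

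Conversely, let $Z$ be binary with $p(1|m)=(\pi(m)-\min\pi)/(\max\pi-\min\pi)$. Let $T=M$ when $\pi(M)=\E\pi$. Otherwise, let $T=(m_-,m_+)$ list one point from each of the two extreme level sets of $\pi$. One of the points is $M$, and the other is drawn independently from $p$ conditioned on its level set. Then $T$ is fair, and $(T,Z)$ determines $M$.
\end{proof}

For typical systems, the alphabet sizes alone decide the matter.

\begin{theorem}\label{thm:generic}
Fix alphabets with $|\mathcal X|,|\mathcal Y|\ge2$. If $|\calM|\le|\mathcal Y|$, then Lebesgue-almost every system has $\UI=0$ and is additive. If $|\calM|>|\mathcal Y|$, then for almost every system there is a $c>0$ such that
\[
\Gamma_P(r)\ge\UI(P)+c\sqrt r
\]
for all small $r$. In particular, almost no such system is additive.
\end{theorem}

\begin{proof}
Only $p(m,y)$ and the channel $W(x|m)=p(x|m)$ matter. For fixed $p_M$, they are the image of $p(m,x,y)$ under a linear map of full rank. It is thus enough to prove the claims for almost every $p(m,y)$ and, given it, almost every positive $W$.

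If $|\calM|\le|\mathcal Y|$, then $V=\R^\calM$ almost everywhere. In that case $M$ is a proxy, and $\UI^*=0$.

Let $|\calM|>|\mathcal Y|$. A variable is fair exactly when its posteriors on $\calM$ lie in the polytope
\[
K=\Bigl\{q\ge0:\sum_m q(m)p(y|m)=p(y)\text{ for all }y\Bigr\}.
\]
This polytope has positive dimension and contains $p_M$ in its relative interior. As in~\cite{RG,RRG}, splitting posteriors into vertices and merging equal ones does not decrease $I(T;X)$. So there is an optimal $T$ whose posteriors $q_t$ are distinct vertices of $K$, and it takes at least two values.

For almost every $p(m,y)$, no nontrivial event $\{M\in E\}$ is independent of $Y$, because each such independence is a nontrivial polynomial condition. Then $T$ is not a function of $M$, and there are $m$ and $t\ne t'$ with $p(t|m),p(t'|m)>0$.

Add $\eta$ to $p(t|m)$, subtract it from $p(t'|m)$, and keep $\nu=p_T$. For small $\eta$ of either sign, this is a test pair. Since $p(m)f(m)\le1$ on $F$, bounding divergence by $\chi^2$ gives
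\[
C\le\eta^2\bigl(1/\nu(t)+1/\nu(t')\bigr).
\]
Differentiating the value gives
\[
J=\UI(P)+\eta\,p(m)\,\Delta(W)+O(\eta^2),
\]
where
\[
\Delta(W)=\sum_x W(x|m)\log\frac{(q_tW)(x)}{(q_{t'}W)(x)}.
\]
If $\Delta(W)\ne0$, choose $|\eta|$ proportional to $\sqrt r$, with the sign of $\Delta(W)$, and apply Theorem~\ref{thm:curve}.

It remains to show that $\Delta\ne0$ almost everywhere. There are finitely many possible triples $(m,q_t,q_{t'})$, and their list does not depend on $W$. For each, $\Delta$ is real analytic on the connected set of positive channels, so it suffices to find one channel where it is nonzero. Two distinct distributions differ in at least two places, so $q_t(m_0)\ne q_{t'}(m_0)$ for some $m_0\ne m$. Let $W(\cdot|m_0)=\beta$, and let every other row be $\alpha\ne\beta$. Then $\Delta=g(q_{t'}(m_0))-g(q_t(m_0))$, where $g(s)=D(\alpha\|(1-s)\alpha+s\beta)$ is strictly increasing. Hence $\Delta\ne0$.
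\end{proof}

\subsection{Symmetric Examples}\label{sec:examples}

The discussion in~\cite{GVG} suggests relaxing $T\indep Y$ to a bound on $I(T;Y)$. For symmetric systems, this relaxation arises from the exact definition: a partner with unique information $r$ acts as a leakage budget $r$, and the unspent budget is added to the result.

\begin{proposition}\label{prop:sym}
Suppose that a finite group acts on $\calM$ and $\mathcal X$, preserves $p(m,x)$ and $V$, and is transitive on $f_1,\dots,f_k$. Then $p(i|m)=f_i(m)/k$ defines a proxy $Z$, and
\[
\Gamma_P(r)=\sup_{U:\,I(U;Z)\le r}\,[I(U;X)+r-I(U;Z)].
\]
\end{proposition}

\begin{proof}
Averaging any $\theta\in\Theta$ over the group shows that the uniform vector is in $\Theta$, so $Z$ is a proxy. The upper bound follows from \eqref{eq:J}, \eqref{eq:C} and Theorem~\ref{thm:curve}. For the lower bound, mix the translates of $(w,w_\one)$ uniformly over the group. The value remains $I(U;X)$, and the divergence at every vertex becomes $\frac1k\sum_i d_i(U)=I(U;Z)$. Now shift by $r-I(U;Z)$.
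\end{proof}

Both systems in Table~\ref{tab:ex} are symmetric in this sense. The table also lists $\UI^\infty=\lim_n\UI(P^{\otimes n})/n$, which always lies between $\UI$ and $\UI^*$.

\begin{table}[t]
\centering
\caption{Unique information in bits: alone, per copy among many copies, and with the best partner. Here $h_2$ is the binary entropy.}
\label{tab:ex}
\begin{tabular}{lccc}
\toprule
System & $\UI$ & $\UI^\infty$ & $\UI^*$\\
\midrule
Binary symmetric pair & $2\alpha$ & $h_2(\alpha)$ & $h_2(\alpha)$\\
Pentagon & $0.777$ & $1.161$ & $1.545$\\
\bottomrule
\end{tabular}
\end{table}

\emph{Binary symmetric pair.} Let $M=(X,Y)$ consist of two uniform bits that differ with probability $\alpha\in(0,\frac12)$. At the four vertices of $K$, $X$ is one of the four functions of $Y$. The two constant functions yield one bit, and the others yield none. The constants have total weight at most $2\alpha$, and this is attained by putting the remaining weight on $X=Y$. So $\UI=2\alpha$ bits, while $\UI^*=h_2(\alpha)$ by Proposition~\ref{prop:pid}.

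By~\cite[Theorem~1]{LE}, any finite pair $(X,Y)$ admits $T\indep Y$ with $H(X|T)\le I(X;Y)+\log_2(I(X;Y)+1)+4$ bits. Applying this to $n$ copies gives $\UI^\infty=h_2(\alpha)>2\alpha$.

\emph{Pentagon.} Let $X=M$ be uniform on $\mathbb Z_5$, and let $p(y|m)=\frac15(1+\cos\frac{2\pi(y-m)}5)$ for $y\in\mathbb Z_5$. Then $V$ consists of the real functions with frequencies in $\{0,\pm1\}$. The vertices of $F$ are the translates of
\[
f(m)=1+\frac{\cos(2\pi m/5)}{\cos(\pi/5)},
\]
which has $f(0)=\sqrt5$, $f(\pm1)=(5-\sqrt5)/2$ and $f(\pm2)=0$. Let $H_0\approx1.545$ bits be the entropy of $f/5$. Proposition~\ref{prop:crit}(b) gives $\UI^*=H_0$. The vertices of $K$ are the translates of $f(2m)/5$, so $\UI=\log5-H_0$.

The many-copy rate follows the pattern found by Shannon~\cite{Sha} and Lov\'asz~\cite{Lov} for the five-cycle. For two copies, $T=M_1+2M_2$ is fair, since no nonzero frequency $(s,2s)$ lies in $\{0,\pm1\}^2$. It extracts $\log5$. Conversely, every fair posterior $q$ on $\mathbb Z_5^n$ satisfies
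\[
5^{n/2}q(m)\le\sum_{m'}q(m')\prod_{i=1}^n f(m_i'-m_i)=1.
\]
So $H(M^n|T)\ge\frac n2\log5$, and $\UI^\infty=\frac12\log5$. Thus $\UI^*$ can strictly exceed the many-copy rate.

\section{Discussion and conclusions}

The Markov-based unique information of a system depends on what else is processed with it, and Theorem~\ref{thm:curve} gives the exact extent of this dependence. The largest contribution of a system is an additive secrecy rate. This repairs the Independent Sums Property without changing which systems have unique information. It also keeps a feature emphasized in~\cite{GVG}: the value is approached by explicit variables $T$ that are exactly independent of the protected attributes.

For fair post-processing, Theorem~\ref{thm:generic} shows that independence of two tasks is not enough to justify treating them separately. Our partners are designed for the system at hand, however, and the gain from any particular second task may be smaller. We do not know how large a partner must be to come within $\varepsilon$ of $\Gamma_P(r)$. We also do not know whether Theorem~\ref{thm:curve} holds when $V$ is infinite-dimensional, since both lemmas below use finiteness.

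\begin{thebibliography}{99}
\bibitem{GVG} K. Gurushankar, P. Venkatesh and P. Grover, ``Extracting unique information through Markov relations,'' in \emph{Proc. Allerton Conf.}, 2022.
\bibitem{WB} P. L. Williams and R. D. Beer, ``Nonnegative decomposition of multivariate information,'' arXiv:1004.2515.
\bibitem{RG} B. Rassouli and D. G\"und\"uz, ``On perfect privacy,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~2, 2021.
\bibitem{RRG} B. Rassouli, F. E. Rosas and D. G\"und\"uz, ``Data disclosure under perfect sample privacy,'' arXiv:1904.01711.
\bibitem{LW} T.-Y. Liu and I-H. Wang, ``Privacy-utility tradeoff with nonspecific tasks: Robust privatization and minimum leakage,'' in \emph{Proc. IEEE ITW 2020}.
\bibitem{ZOS} A. Zamani, T. J. Oechtering and M. Skoglund, ``Multi-user privacy mechanism design with non-zero leakage,'' arXiv:2211.15525.
\bibitem{LE} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
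\bibitem{Ros} M. Rosenfeld, ``On a problem of C. E. Shannon in graph theory,'' \emph{Proc. Amer. Math. Soc.}, vol.~18, 1967.
\bibitem{Hal} R. S. Hales, ``Numerical invariants and the strong product of graphs,'' \emph{J. Combin. Theory Ser. B}, vol.~15, 1973.
\bibitem{ADRSW} A. Ac\'in, R. Duan, D. E. Roberson, A. B. Sainz and A. Winter, ``A new property of the Lov\'asz number and duality relations between graph parameters,'' arXiv:1505.01265.
\bibitem{SSW} G. Smith, J. A. Smolin and A. Winter, ``The quantum capacity with symmetric side channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{WY} A. Winter and D. Yang, ``Potential capacities of quantum channels,'' arXiv:1505.00907.
\bibitem{SCP} E. C. Song, P. Cuff and H. V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, 1978.
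\bibitem{Guha} S. Guha \emph{et al.}, ``Quantum enigma machines and the locking capacity of a quantum channel,'' \emph{Phys. Rev. X}, vol.~4, 2014.
\bibitem{Sha} C. E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol.~2, 1956.
\bibitem{Lov} L. Lov\'asz, ``On the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
\bibitem{Hoe} W. Hoeffding, ``A combinatorial central limit theorem,'' \emph{Ann. Math. Statist.}, vol.~22, 1951.
\end{thebibliography}

\appendix

\subsection{A Lemma on Test Pairs}

The cost of a test pair controls only the laws $w_f$ with $f\ge0$. The partner in Theorem~\ref{thm:curve} needs control of signed combinations as well. A few rare letters provide it.

\begin{lemma}\label{lem:guard}
For every test pair $(w,\nu)$ and every $\varepsilon>0$, there is a test pair $(\tilde w,\tilde\nu)$ with $\tilde\nu$ rational and $J(\tilde w,\tilde\nu)\ge J(w,\nu)-\varepsilon$, such that
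\[
D(\sigma\|\tilde\nu)\le C(w,\nu)+\varepsilon
\]
for every probability vector of the form $\sigma=\tilde w_h+c\tilde\nu$ with $h\in V$ and $c\in\R$.
\end{lemma}

\begin{proof}
Let $\delta>0$ be a small rational number, with $\kappa=\delta/\min_m p(m)\le\frac12$. Enlarge $\calU$ by a disjoint copy of $\calM$ and one more letter $*$. The channel $\tilde w$ applies $w$ with probability $1-\delta$ and outputs $M$ with probability $\delta$. It never outputs $*$. Give each new letter $\tilde\nu$-mass $\delta^2$. On $\calU$, choose positive rational masses within $\delta$ of $\nu$, with the correct total. Then $J(\tilde w,\tilde\nu)\to J(w,\nu)$ as $\delta\to0$, since the new letters contribute $O(\delta\log\frac1\delta)$.

Let $\sigma=\tilde w_h+c\tilde\nu$ be a probability vector. Its total mass gives $\E h(M)=1-c$. The letter $*$ gives $c\ge0$. The letter $m$ gives $\delta p(m)h(m)+c\delta^2\ge0$, so $h+c\kappa\one\ge0$. Therefore
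\[
h+c\kappa\one=sf,\qquad s=1-c(1-\kappa)\in[0,1],
\]
for some $f\in F$, and $c\le2$. On $\calU$, uniformly in $\sigma$,
\begin{align*}
\sigma&=(1-\delta)(sw_f-c\kappa w_\one)+c\tilde\nu\\
&=sw_f+(1-s)\nu+O(\delta).
\end{align*}
On the new letters $\sigma=O(\delta)$, since $F$ is bounded. They contribute $O(\delta\log\frac1\delta)$ to the divergence. By uniform continuity and then convexity,
\begin{align*}
D(\sigma\|\tilde\nu)&\le D\bigl(sw_f+(1-s)\nu\,\|\,\nu\bigr)+o(1)\\
&\le C(w,\nu)+o(1).\qedhere
\end{align*}
\end{proof}

\subsection{A Lemma on Type Classes}

\begin{lemma}\label{lem:type}
Let $\nu$ be a positive rational distribution on $\calU$, and let $\Phi\subseteq\R^\calU$ be a subspace containing the constants. Let $\Lambda$ be uniform on the sequences of length $b$ and type $\nu$, and define $\rho$ and $L$ by \eqref{eq:rho} and~\eqref{eq:L}. As $b\to\infty$ with $b\nu$ integral,
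\[
\sup\{\E[G\log G]:G\in L,\ G\ge0,\ \E G=1\}\le\rho+o(1).
\]
\end{lemma}

\begin{proof}
Write $G(\lambda)=\sum_a\varphi_a(\lambda_a)$ and $\nu_0=\min_u\nu(u)$. We first make the summands non-negative. The transportation polytope
\[
\Bigl\{z\ge0:\sum_u z_{au}=1\ \ \forall a,\quad\sum_a z_{au}=b\nu(u)\ \ \forall u\Bigr\}
\]
has integral vertices, which are the sequences of type $\nu$. So $\sum_{a,u}z_{au}\varphi_a(u)\ge0$ on it. Linear programming duality gives numbers $\alpha_a$ and a function $\beta$ with
\[
\alpha_a+\beta(u)\le\varphi_a(u),\qquad\sum_a\alpha_a+b\,\E_\nu\beta\ge0.
\]
Decrease $\alpha_1$ until the last expression is zero, and put $\psi_a=\varphi_a-\alpha_a-\beta$. Then $\psi_a\ge0$ and $G(\lambda)=\sum_a\psi_a(\lambda_a)$ on the type class. Each $\Lambda_a$ has law $\nu$, so the masses $\mu_a=\E_\nu\psi_a$ sum to one. Also $\|\psi_a\|_\infty\le\mu_a/\nu_0$.

For a non-negative random variable $S$, let
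\[
\Ent(S)=\E[S\log S]-\E S\log\E S.
\]
This functional is convex and positively homogeneous, hence subadditive. We bound it separately on the \emph{heavy} indices, for which $\mu_a>b^{-1/2}$, and on the remaining \emph{light} ones.

Choose $a_0$ with $\mu_{a_0}\le1/b$. The function $\beta$ cancels in $\psi_a-\psi_{a_0}$, which therefore lies in $\Phi$. So for heavy $a$, the $\nu$-density $\psi_a/\mu_a$ is within $b^{-1/2}/\nu_0$ of $\Phi$ in the supremum norm. The $\nu$-densities form a fixed compact set, on which $\Ent$ is continuous. Hence
\[
\Ent(\psi_a(\Lambda_a))\le\mu_a(\rho+o(1)),
\]
uniformly over $G$ and heavy $a$.

Let $S$ be the sum of $\psi_a(\Lambda_a)$ over the light indices. For $a\ne a'$, sampling without replacement gives, as in~\cite{Hoe},
\[
\Cov\bigl(\psi_a(\Lambda_a),\psi_{a'}(\Lambda_{a'})\bigr)=-\frac{\Cov_\nu(\psi_a,\psi_{a'})}{b-1}.
\]
With all sums taken over light indices,
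\begin{align*}
\Var S&=\frac b{b-1}\sum_a\Var_\nu\psi_a-\frac1{b-1}\Var_\nu\Bigl(\sum_a\psi_a\Bigr)\\
&\le\frac2{\nu_0}\sum_a\mu_a^2\le\frac{2\,\E S}{\nu_0\sqrt b}.
\end{align*}
If $S\ne0$, the inequality $\log x\le x-1$ gives $\Ent(S)\le\Var S/\E S\le2/(\nu_0\sqrt b)$. Adding the heavy terms, whose masses sum to at most one, gives $\E[G\log G]=\Ent(G)\le\rho+o(1)$.
\end{proof}

\end{document}
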